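\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pstar}{P^{\star}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Pbar}{\bar{P}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\Lm}{\mathcal{L}_m}
\newcommand{\epsfit}{\varepsilon_{\mathrm{fit}}}
\newcommand{\ind}{\mathbb{I}}

\title{The Optimal Resource Law for Federated Logit Distillation:\\
Fast Rates and Matching Lower Bounds}
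\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clinics, firms, and laboratories that may not share their records can still train a common language model. Each of $K$ sites sends compressed predictions (logits) on $m$ public texts (probes), and a hub fits a student model to their average. For softmax-linear models with $d$ parameters and $V$ tokens, Dubey and Huo bounded the student's Kullback--Leibler risk using a probe term of order $\sqrt{V/m}$ and, at $b$ bits per logit, a bit term of order $K^{-1}4^{-b}$. We show that the same protocol has probe term $d/m$ and that, with independent dither at each probe, its bit term is the square of theirs, $K^{-2}16^{-b}$. The bound holds in finite samples, needs no identifiability assumption, and has the right order in both terms. For a fixed model we also find the exact leading constants. We then determine the best law that any probe-based protocol can achieve. With $B$ bits per site, probe overlap $\rho$, and a fixed logit range, the minimax excess risk over the sites' averaged model has order
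\[
\min\Bigl\{1,\ \frac{\rho d}{m}+\frac{1}{K(4^{B/d}-1)}\Bigr\}
\]
for all values of these parameters and every vocabulary size. A one-round protocol attains this rate, and the lower bound allows unlimited interaction and arbitrary students.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sites that train a language model together over slow links have to decide how many predictions to exchange and how finely to round them. In Federated Probe-Logit Distillation (FPLD; \citealp{dh1}), each site, or \emph{node}, evaluates its model on shared unlabeled \emph{probes} and uploads the rounded logits. A \emph{hub} averages them into a \emph{teacher} and fits a \emph{student} to that teacher. A \emph{resource law} bounds the student's Kullback--Leibler (KL) risk in terms of the probes and bits spent.

The known laws charge the student for the teacher's entire rounding error. \citet{dh1} bound that error by a certificate $C_K\asymp K^{-1}4^{-b}$, pass it on to the student, and add a probe term of order $\sqrt{V/m}$. \citet{dh2} show that $C_K$ is the correct order for the teacher. They leave open lower bounds for unrestricted multi-round protocols and the treatment of nonparametric students.

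The student can be much more accurate than its teacher. Rounding errors at different probes are independent, so a fit with $d$ parameters averages most of them away. What survives is a bias created by the curvature of the softmax, and it costs only $C_K^2$. The student also aims at a member of its own model family, which lets it generalize at a fast rate. We turn these observations into a sharp law for FPLD and then find the optimal law over all probe-based protocols (Table~\ref{tab:rates}).

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Both terms of the resource law improve, with no change to the protocol (Section~\ref{sec:fast}).} The probe term becomes $d/m$ and the bit term becomes $C_K^2$. The identifiability assumption disappears, as do the prefactors that are exponential in the grid step and in the conditioning (Theorem~\ref{thm:fast}).
\item \textbf{The new bit terms are exact (Section~\ref{sec:exact}).} For a fixed model we expand the risk with explicit leading constants (Theorem~\ref{thm:exact}).
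\item \textbf{One round attains the best possible law (Section~\ref{sec:opt}).} A codec built on optimal experimental design matches a lower bound that holds for every interactive protocol, at every budget (Theorem~\ref{thm:opt}).
\end{enumerate}
All results concern softmax-linear models, and we report no experiments.

\begin{table}[t]
\caption{The upload that brings both terms below a tolerance $\eta$ falls from polynomial to logarithmic in $1/\eta$. Entries are orders at a fixed logit range and clip level. The last column also fixes $K$ and the probe overlap $\rho$. FPLD sends $B=mVb$ bits per node.}
\label{tab:rates}
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Protocol & Probe term & Bit term & Bits per node\\
\midrule
\citet{dh1} & FPLD & $\rho\sqrt{V/m}$ & $\rho K^{-1}4^{-b}$ & $V^2\eta^{-2}\log(1/\eta)$\\
Theorem~\ref{thm:fast} & FPLD & $\rho d/m$ & $\rho K^{-2}16^{-b}$ & $Vd\,\eta^{-1}\log(1/\eta)$\\
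Theorem~\ref{thm:opt} (optimal) & design codec & $\rho d/m$ & $K^{-1}(4^{B/d}-1)^{-1}$ & $d\log(1/\eta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem formulation}\label{sec:setup}

\subsection{Motivating application}

Suppose that several clinics each tune a few coefficients on top of a frozen language model with about $50{,}000$ tokens. The earlier probe term exceeds the trivial bound on the risk until $m$ is about three times the vocabulary size, however few coefficients are tuned. By then each clinic is uploading billions of logits. A useful law should scale with what is being learned.

\subsection{Setting}

\paragraph{Models and risk.}
We keep the notation of \citet{dh1}. A feature map $\Phi$ sends each context $x$ to a $V\times d$ matrix, where $V\ge2$. The predictor $P_\theta$ has next-token law $p_\theta(x)=\softmax(\Phi(x)\theta)$. For a target $\Pstar$ with context law $\Pstar_X$, the risk of a predictor $P$ is
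\[
R(P)=\E_{X\sim\Pstar_X}\KL\bigl(\Pstar(\cdot\mid X)\,\|\,P(\cdot\mid X)\bigr).
\]
After training on $n$ local examples, node $i$ holds a parameter $\thetahat_i\in\Theta\subset\R^d$. The hub's goal is to do as well as the averaged model $\Pbar=P_{\bar\theta}$, where $\bar\theta=K^{-1}\sum_i\thetahat_i$.

We write $\osc(a)=\max_va_v-\min_va_v$ and $H(p)=\operatorname{diag}(p)-pp^\top$. The norm $\|\cdot\|$ is Euclidean, and $A^+$ is the pseudoinverse of $A$. A variable $Z$ is \emph{$\sigma^2$-sub-Gaussian} if $\E e^{tZ}\le e^{t^2\sigma^2/2}$ for all real $t$; it then has mean zero and variance at most $\sigma^2$.

\paragraph{Probes and budgets.}
The probes $x_1,\dots,x_m$ are drawn i.i.d.\ from a law $Q$. The probes, $\Phi$, $\Theta$, and a random seed $U$ are public. In a \emph{probe protocol with budget $B$}, the hub repeatedly selects a node, which answers with one bit. The hub's decisions depend on the public inputs and the earlier bits. A node's answer may also depend on its probe logits $(\Phi(x_l)\thetahat_i)_{l\le m}$ and on private randomness. No node sends more than $B$ bits in total, and at the end the hub outputs any predictor. Broadcasts are therefore free, and the number of rounds is unrestricted.

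\subsection{Problems}

\begin{itemize}
\item[\textbf{P1}] \emph{What do $m$ probes and $b$ bits per logit cost the FPLD student in the worst case?} (Section~\ref{sec:fast}.)
\item[\textbf{P2}] \emph{What is the exact cost for a given model?} (Section~\ref{sec:exact}.)
\item[\textbf{P3}] \emph{What is the least cost that any probe protocol can guarantee?} (Section~\ref{sec:opt}.)
\end{itemize}

\section{Method: two compressed protocols}\label{sec:method}

\subsection{Federated Probe-Logit Distillation}

The first protocol is that of \citet{dh1}, and as in their analysis we study its last round. A node centers each logit row at its midrange and adds to each coordinate a \emph{dither}, uniform on $[-\Delta/2,\Delta/2)$. It rounds the result to the $2^b$-point grid spanning $[-L,L]$, whose step is $\Delta=2L/(2^b-1)$. The hub subtracts the dither and averages over the nodes.

The \emph{range condition} asks that every row have oscillation at most $2L$. Each decoding error is then uniform on $[-\Delta/2,\Delta/2]$, whatever the logits \citep{gray}. The teacher at probe $l$ is thus
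\[
\tilde p_l=\softmax(\Phi(x_l)\bar\theta+\nu_l),
\]
where each coordinate of $\nu_l$ is an average of $K$ such errors. The student $\Phat=P_{\thetahat}$ approximately minimizes
\[
\Lm(\theta)=\frac1m\sum_{l=1}^m\KL\bigl(\tilde p_l\,\|\,p_\theta(x_l)\bigr).
\]
The teacher's certificate is $C_K=\Delta^2/(24K)=L^2/[6K(2^b-1)^2]$.

\subsection{The design codec}

The second protocol spends its bits on $d$ linear combinations of the probe logits. They are chosen so that an error in them has little effect at most contexts. Let $\phi_v(x)\in\R^d$ be row $v$ of $\Phi(x)$ minus its first row, so that $\phi_v(x)^\top\theta$ is a difference of two logits.

\begin{definition}[Design codec]\label{def:design}
Let $\mathcal S$ be the span of all the vectors $\phi_v(x_l)$.
\begin{enumerate}
\item[(i)] Choose probability weights $\pi_{lv}$ that maximize the determinant, on $\mathcal S$, of $A=\sum_{l,v}\pi_{lv}\phi_v(x_l)\phi_v(x_l)^\top$. This is a D-optimal design \citep{kw}. Put $W=(A^+)^{1/2}$.
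\item[(ii)] Node $i$ computes from its probe logits the vector
\[
z_i=W\sum_{l,v}\pi_{lv}\,\phi_v(x_l)\,\bigl(\phi_v(x_l)^\top\thetahat_i\bigr).
\]
It sends $z_i$ with the unbiased $B$-bit code of Lemma~\ref{lem:ball}, using an independent part of the seed. The hub averages the decoded vectors into $\tilde z$.
\item[(iii)] A context $x$ is \emph{covered} if $\phi_v(x)\in\mathcal S$ and $\|W\phi_v(x)\|^2\le5d$ for every $v$. The student predicts $p_{W\tilde z}(x)$ at covered contexts and the uniform law elsewhere.
\end{enumerate}
\end{definition}

The codec uses no knowledge of $Q$, $\Pstar_X$, or $\Pstar$, and its budget can be set independently of $m$ and $V$.

\section{Theoretical results}\label{sec:theory}

We take P1--P3 in order. Appendices~\ref{app:fast}--\ref{app:opt} contain the proofs.

\subsection{The cost of probes and bits in FPLD (P1)}\label{sec:fast}

The finite-sample law uses the following conditions.
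\begin{itemize}
\item[(A1)] \emph{Logit range.} $\Theta$ is convex and compact, and $\osc(\Phi(x)\theta)\le M/2$ for all $x$ and all $\theta\in\Theta$.
\item[(A2)] \emph{Probe overlap.} The probes are independent of $(\thetahat_1,\dots,\thetahat_K)$, and $\Pstar_X\le\rho\,Q$.
\item[(A3)] \emph{Codec.} The range condition holds. The dither is independent of the probes and node parameters jointly, and the $K$ dithers of any one probe and token are independent.
\item[(A4)] \emph{Distillation slack.} $\thetahat\in\Theta$ and $\Lm(\thetahat)\le\min_\Theta\Lm+\epsfit$.
\item[(A5)] \emph{Fresh dither.} The dither arrays of different probes are independent.
\end{itemize}

The benchmark is Theorem~4.2 of \citet{dh1}. It assumes feature rows of norm at most $C_\Phi$ and parameters of norm at most $D_\Theta$, and its hypotheses imply (A1)--(A4) with $M=4C_\Phi D_\Theta$. It further requires $\Pstar=P_{\theta^\star}$ and an almost surely positive lower bound $\lambda_m$ on the curvature of $\Lm$. It concludes that, with probability at least $1-\delta$ over the probes,
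\begin{equation}\label{eq:old}
\E_UR(\Phat)\le e^{\omega}\Bigl[\sqrt{R(\Pbar)}+\sqrt{\rho\bigl(G_m(\delta)+\kappa_0(4C_K+2\epsfit)\bigr)}\Bigr]^2 .
\end{equation}
Here $G_m(\delta)=\frac74M\sqrt{(V+\log(1/\delta))/m}$, $\omega\ge3C_\Phi\|\bar\theta-\theta^\star\|$, and $\kappa_0\ge e^{2\Delta}(1+e^{2\Delta})/2$. Both $e^\omega$ and $\kappa_0$ also grow exponentially in $\lambda_m^{-1/2}$. That theorem does not use (A5), although the FPLD algorithm satisfies it.

\begin{theorem}[Fast resource law]\label{thm:fast}
Assume (A1)--(A4), condition on the node parameters, and put
\[
\gamma=\sup_{x,v}\frac{\Pstar(v\mid x)}{\Pbar(v\mid x)},\qquad
\Gamma_m(\delta)=\frac{2M\,(5d+\log(1/\delta))}{m}.
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the probes, the FPLD student satisfies
\begin{equation}\label{eq:new}
\E_UR(\Phat)\le\Bigl[\sqrt{R(\Pbar)}+\sqrt{\gamma\rho\bigl(\Gamma_m(\delta)+8\mathcal E\bigr)}\Bigr]^2
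\end{equation}
for each of the following choices of $\mathcal E$:
\begin{enumerate}
\item[(i)] $\mathcal E=e^{\Delta}(10C_K+2\epsfit)$;
\item[(ii)] under (A5), with a universal constant $c$ and $\kappa=1+MC_K\ind\{\Delta>1\}$,
\[
\mathcal E=4(2+M)\,C_K\frac dm+c\,\kappa\,C_K^2+2\epsfit .
\]
\end{enumerate}
The bound also holds in expectation over the probes, with $12Md/m$ in place of $\Gamma_m(\delta)$.
\end{theorem}

The factor $\gamma$ is mild. If $\Pstar=P_{\theta^\star}$ with $\theta^\star\in\Theta$, then $\gamma\le e^M$. Under the hypotheses of~\eqref{eq:old}, $\gamma\le e^{2C_\Phi\|\bar\theta-\theta^\star\|}\le e^\omega$, so $\gamma\to1$ as $\bar\theta\to\theta^\star$. For a well-specified model with $M$ and $L$ fixed, part (ii) therefore reads
\begin{equation}\label{eq:short}
\E R(\Phat)\ \lesssim\ \E R(\Pbar)+\rho\Bigl(\frac dm+C_K^2+\epsfit\Bigr).
\end{equation}
Neither the vocabulary size nor an eigenvalue appears. An extra bit divides the bit term by more than sixteen, and doubling $K$ divides it by four.

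Dropping identifiability widens the scope considerably. If $Q$ has an atom, as every law on a finite set of contexts does, then all probes coincide with positive probability. The Hessian of $\Lm$ then has rank below $V$, so almost sure positivity of $\lambda_m$ forces $d<V$. Theorem~\ref{thm:fast} has no such restriction.

Nothing is lost when $d$ is so large that $G_m<\Gamma_m$. Under the hypotheses of~\eqref{eq:old}, our proof also gives~\eqref{eq:new} with $G_m(\delta)+\mathcal E$ in place of $\Gamma_m(\delta)+8\mathcal E$ (Appendix~\ref{app:combine}). With choice (i), that bound never exceeds $5/2$ times~\eqref{eq:old}.

\subsection{The exact cost for a fixed model (P2)}\label{sec:exact}

To identify the constants, we adopt the regularity conditions under which \citet{dh1} obtain the pooled rate $d/(2Kn)$. Below, $p=p_{\theta^\star}(X)$, $H=H(p)$, and $\Phi=\Phi(X)$.
\begin{itemize}
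\item[(B1)] \emph{Regular model.} The features are bounded, $\Pstar=P_{\theta^\star}$ with $\theta^\star$ interior to $\Theta$, and $I=\E_{\Pstar_X}[\Phi^\top H\Phi]$ is positive definite.
\item[(B2)] \emph{Efficient nodes.} The errors $e_i=\thetahat_i-\theta^\star$ are i.i.d. As $n\to\infty$, they satisfy $n\E e_ie_i^\top\to I^{-1}$, $\E e_i=o(n^{-1/2})$, and $\Prob(\|e_i\|>t)=o(1/n)$ for each $t>0$.
\end{itemize}
Write $\|u\|_I^2=u^\top Iu$, and define
\[
J=\E_Q[\Phi^\top H\Phi],\qquad S=\E_Q[\Phi^\top H^2\Phi],\qquad \beta=\E_Q[\Phi^\top Hp].
\]

\begin{theorem}[Exact resource law]\label{thm:exact}
Assume (A1)--(A4), (B1), and (B2), with $\epsfit=0$ and all dither coordinates independent. Fix the model, $Q$, $K$, and $L$. There is a constant $c_0>0$ such that, as $n,m,b\to\infty$ at any relative rates,
\[
\E R(\Phat)=\frac{d}{2Kn}+a_1\frac{C_K}{m}+a_2C_K^2
+o\Bigl(\frac1n+\frac{C_K}m+C_K^2\Bigr)+O(e^{-c_0m}),
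\]
where $a_1=\tr(IJ^{-1}SJ^{-1})$ and $a_2=2\|J^{-1}\beta\|_I^2$.
\end{theorem}

The term $a_1C_K/m$ is the rounding noise that the fit retains. The term $a_2C_K^2$ is a bias: the decoded logits are unbiased, but their softmax is not, and more probes do not help. Appendix~\ref{app:examples} gives models of bounded logit range with $a_1=\rho d/2$ and with $a_2$ at least a constant times $\rho$. The term $\rho C_K^2$ in~\eqref{eq:short} is therefore of the right order. The term $\rho d/m$ is the price of uniformity over models, and the next theorem shows that it is unavoidable.

\subsection{The best law over all protocols (P3)}\label{sec:opt}

Like~\eqref{eq:old} and~\eqref{eq:new}, the optimal law is required to hold for all node parameters. Fix $V,d,M,\rho,K,m$ and an integer $B\ge1$, and define
\[
\mathfrak M=\inf\ \sup\ \bigl\{\E R(\Phat)-R(\Pbar)\bigr\}.
\]
The infimum is over probe protocols with budget $B$. The supremum is over all context spaces, features, parameter sets, targets, and probe laws that satisfy (A1)--(A2), and over all $\thetahat_1,\dots,\thetahat_K\in\Theta$. The expectation is over the probes and the protocol's randomness.

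\begin{theorem}[Optimal resource law]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(i)] Under (A1)--(A2), for every target and all node parameters, the design codec satisfies
\begin{equation}\label{eq:opt}
\E R(\Phat)\le R(\Pbar)+\frac{M\rho d}{m+1}+\frac{21M^2}{K(4^{B/d}-1)} .
\end{equation}
\item[(ii)] There is a universal constant $c_1>0$ such that, whenever $M\ge2$,
\[
c_1\Psi\le\mathfrak M\le21M^2\Psi,\qquad
\Psi=\min\Bigl\{1,\ \frac{\rho d}m+\frac1{K(4^{B/d}-1)}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:opt} settles P3 at each fixed logit range $M\ge2$. The bound~\eqref{eq:opt} has coefficient one on $R(\Pbar)$, no cross term, and no factor $\rho$ on the bits. The bit term has order $d/(KB)$ below one bit per parameter and $K^{-1}4^{-B/d}$ above it. Interaction can improve only the constant.

The bound also gives an allocation rule. The excess risk is at most $2\eta$ once
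\[
m\ge\frac{M\rho d}{\eta}\qquad\text{and}\qquad B\ge\frac d2\log_2\Bigl(1+\frac{21M^2}{K\eta}\Bigr).
\]

\section{Related work}\label{sec:related}

\paragraph{Federated distillation.}
The setting, FPLD, and the certificate are due to \citet{dh1}. We reuse their certificate argument and their three-term decomposition of the KL risk. The closest later work is \citet{dh2}, whose student bound has probe term $\rho\sqrt{V\log V/m}$ and a bit term of order $K^{-1}4^{-b}$. Their matching lower bound concerns the averaged teacher, so it is consistent with Theorem~\ref{thm:fast}. For nodes holding identical logits, they also give one-round bounds with matching exponents in the total budget. Theorem~\ref{thm:opt} treats nodes that may differ, any number of rounds, and contexts that were never probed.

\paragraph{Fast rates.}
\citet{phuong} show that a linear binary student can recover its teacher from $d$ exact soft labels. Multiplicative deviation bounds obtained from covers are classical \citep{haussler}; Lemma~\ref{lem:probe} applies this method at dyadic loss levels to avoid a logarithm. \citet{pz} prove $d/m$ rates for exp-concave risk minimization, with a constant that for logistic loss is exponential in the logit range. We avoid such a constant through a scalar inequality from the self-concordant analysis of logistic models \citep{bach,abeille}. Lemma~\ref{lem:triangle} is in the spirit of the comparisons of divergences under bounded likelihood ratios in \citet{bm}.

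\paragraph{Quantization and communication limits.}
For Euclidean mean estimation, the low-budget rate $d/(KB)$ is due to \citet{suresh}. \citet{cw} determine the rates for Gaussian means, and \citet{saha} study the quantization of a single linear model. Our vector code combines dithered lattice quantization \citep{ziv} with Gaussian sign measurements \citep{pv}. Our lower bound on bits combines Shannon's entropy bound with the Fisher-information method of \citet{bho}. We claim no novelty for these Euclidean ingredients. The new step is the reduction that makes them optimal in KL risk for arbitrary features and an unknown, shifted context law.

\paragraph{Optimal design.}
\citet{kw} show that a D-optimal design controls the prediction variance at every point from which it was chosen. Lemma~\ref{lem:cover} extends this control to a fresh point, using the rank-one step of \citet{wynn}. Design weights also serve to measure a point's influence on an enclosing ellipsoid in \citet{gao}.

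\section{Discussion}\label{sec:discussion}

The cost of distillation is governed by the number of parameters being learned. FPLD already uses its probes at the optimal rate, and the design codec uses its bits at the optimal rate as well.

\paragraph{Practical takeaways.}
Dither should be drawn afresh for every probe, since this is what squares the bit term. As the tolerance shrinks, FPLD needs about half the bits per logit that the teacher's certificate suggests. When the nodes share a feature map, projecting before rounding removes $m$ and $V$ from the upload.

\paragraph{Limitations and outlook.}
We do not improve the sampling term $R(\Pbar)$, and we have not optimized the numerical constants or the dependence of Theorem~\ref{thm:opt} on $M$. The lower bound is a worst case over node parameters; nodes known to be close to one another can communicate more cheaply. The design codec needs the common feature map, its student leaves the model family at uncovered contexts, and we do not study its running time. Neural students remain outside the theory.

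\appendix

\section{Proofs for Section~\ref{sec:fast}}\label{app:fast}

\subsection{Softmax geometry}

Let $\psi(t)=e^t-1-t$. Its convex conjugate is $\psi^*(y)=(1+y)\log(1+y)-y$ for $y\ge-1$. We use the bounds
\begin{equation}\label{eq:scalar}
\psi(t)\ge\frac{t^2}2\ \ (t\ge0),\qquad
\psi(t)\ge\frac{t^2}{2+|t|}\ \ (t\in\R),\qquad
\frac{y^2}{2\max\{1,1+y\}}\le\psi^*(y)\le y^2 .
\end{equation}
The first is immediate. For $t=-s<0$, the second says that $(2+s)e^{-s}-2+s\ge0$; this function vanishes at zero and has derivative $1-(1+s)e^{-s}\ge0$. The last pair follows from $(\psi^*)''(y)=1/(1+y)$ and $\log(1+y)\le y$. Solving the second bound for $|t|$ gives $|t|\le\psi(t)+\sqrt{2\psi(t)}$.

For positive distributions $q,r$ and $f=\log(r/q)$, we have $\E_qe^f=1$, and so $\KL(q\|r)=\E_q\psi(f)$. If $q=\softmax(a)$ and $r=\softmax(a')$, then $|f_v|\le\osc(a'-a)$ for every $v$.

\begin{lemma}[Triangle inequality]\label{lem:triangle}
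Let $p,q,r$ be distributions with $q,r$ positive and $p\le\gamma q$. Then
\[
\sqrt{\KL(p\|r)}\le\sqrt{\KL(p\|q)}+\sqrt{\gamma\,\KL(q\|r)} .
\]
\end{lemma}

\begin{proof}
Note that $\gamma\ge1$. With $y=p/q-1$ and $f=\log(r/q)$,
\[
\KL(p\|q)=\E_q\psi^*(y),\qquad \KL(p\|r)=\E_q\bigl[\psi^*(y)+\psi(f)-yf\bigr].
\]
We claim that $-yf\le(\gamma-1)\psi(f)+2\sqrt{\gamma\psi^*(y)\psi(f)}$ at every coordinate. If $y\ge0$, use $|f|\le\psi(f)+\sqrt{2\psi(f)}$ together with $y\le\gamma-1$ and $y\le\sqrt{2\gamma\psi^*(y)}$. If $y<0$, only $f>0$ needs checking, and then $|y|\le\sqrt{2\psi^*(y)}$ and $f\le\sqrt{2\psi(f)}$. Taking $\E_q$ and applying Cauchy--Schwarz proves the lemma.
\end{proof}

The first half of the next lemma is the certificate argument of \citet{dh1}.

\begin{lemma}[Noisy logits]\label{lem:noise}
Let $p=\softmax(a)$ and $\tilde p=\softmax(a+\nu)$, where each $\nu_v$ is $\sigma^2$-sub-Gaussian. Then $\E\log(p_v/\tilde p_v)\le\sigma^2/2$ for every $v$, and $\E\KL(\tilde p\|p)\le2\sigma^2$.
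\end{lemma}

\begin{proof}
The function $\Lambda(t)=\log\sum_vp_ve^{t\nu_v}$ is convex, and Jensen's inequality gives $0\le\E\Lambda(t)\le t^2\sigma^2/2$. Both claims follow, because $\log(p_v/\tilde p_v)=\Lambda(1)-\nu_v$ and
\[
\KL(\tilde p\|p)=\Lambda'(1)-\Lambda(1)\le\Lambda(2)-2\Lambda(1).\qedhere
\]
\end{proof}

\subsection{From the probes to the population}

Put $g_\theta(x)=\KL(p_{\bar\theta}(x)\|p_\theta(x))$. Let $Q_m$ be the empirical law of the probes, and write $Qg$ and $Q_mg$ for integrals.

\begin{lemma}[Probe transfer]\label{lem:probe}
Under (A1)--(A2), with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies $Qg_\theta\le8Q_mg_\theta+\Gamma_m(\delta)$.
\end{lemma}

\begin{proof}
\emph{Nets.} On the span of $\Theta$, define the seminorm $\|u\|_\Phi=\sup_x\osc(\Phi(x)u)$. Then $|g_\theta-g_{\theta'}|\le\|\theta-\theta'\|_\Phi$ and $0\le g_\theta\le M$. The set $\Theta$ lies in a ball of radius $M/2$, so the volume bound gives an $\eta$-net of $\Theta$ with at most $(1+M/\eta)^d$ points. For $j\ge1$, let $h_j=M2^{-j}$, and let $N_j\subset\Theta$ be an $(h_j/4)$-net with $|N_j|\le2^{(j+3)d}$.

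\emph{One level.} For a fixed set $E$ of contexts,
\[
\E e^{-mQ_m(E)}=\bigl(1-(1-e^{-1})Q(E)\bigr)^m\le e^{-mQ(E)/2}.
\]
By Markov's inequality, $Q(E)\le2Q_m(E)+2t/m$ with probability at least $1-e^{-t}$. Apply this to the sets $E=\{g_{\theta'}>3h_j/4\}$, for $j\ge1$ and $\theta'\in N_j$, with
\[
t_j=\bigl((j+3)d+j\bigr)\log2+\log(1/\delta).
\]
The failure probabilities sum to at most $\delta$. If $\theta'\in N_j$ is within $h_j/4$ of $\theta$, then $\{g_\theta>h_j\}\subset E\subset\{g_\theta>h_j/2\}$. Hence, outside the failure event, for all $\theta$ and $j$,
\[
Q(g_\theta>h_j)\le2Q_m(g_\theta>h_j/2)+2t_j/m .
\]

\emph{Summing the levels.} Every $g\in[0,M]$ satisfies $g\le\sum_jh_j\ind\{g>h_j\}$ and $\sum_jh_j\ind\{g>h_j/2\}\le4g$. Multiply the last display by $h_j$ and sum over $j$. The lemma follows from
\[
\sum_j2^{-j}t_j=(5d+2)\log2+\log(1/\delta)\le5d+\log(1/\delta).\qedhere
\]
\end{proof}

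\subsection{The student on the probes}

\begin{lemma}[Denoising]\label{lem:denoise}
For any fixed probes and node parameters, $\E_UQ_mg_{\thetahat}\le\mathcal E$ in both cases of Theorem~\ref{thm:fast}.
\end{lemma}

\begin{proof}
Write $\Phi_l=\Phi(x_l)$, $p_l=p_{\bar\theta}(x_l)$, $\hat p_l=p_{\thetahat}(x_l)$, and $F=\sum_l\KL(p_l\|\hat p_l)$. We must bound $\E_UF/m$. Since $\sinh(a)/a\le e^{a^2/6}$, a uniform variable on $[-\Delta/2,\Delta/2]$ is $(\Delta^2/12)$-sub-Gaussian. By (A3), each $\nu_{lv}$ is therefore $\sigma^2$-sub-Gaussian with $\sigma^2=2C_K$, and $\osc(\nu_l)\le\Delta$. Since $\bar\theta\in\Theta$, (A4) gives
\begin{equation}\label{eq:basic}
\Lm(\thetahat)\le\Lm(\bar\theta)+\epsfit .
\end{equation}

\emph{Case (i).} We have $p_l\le e^\Delta\tilde p_l$, so Lemma~\ref{lem:triangle} gives
\[
\KL(p_l\|\hat p_l)\le2\KL(p_l\|\tilde p_l)+2e^\Delta\KL(\tilde p_l\|\hat p_l).
\]
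Average over $l$, and apply~\eqref{eq:basic} and Lemma~\ref{lem:noise}. This yields $\E_UF/m\le2C_K+2e^\Delta(4C_K+\epsfit)\le\mathcal E$.

\emph{Case (ii).} If $\sigma>1$, then $\Delta>1$ and $F/m\le M\le8MC_K^3$, which suffices. Assume from now on that $\sigma\le1$.

\emph{Step 1: linearize the teacher.} Put $f_l=\log(\hat p_l/p_l)$, so that $|f_{lv}|\le M$ and $F=\sum_{l,v}p_{lv}\psi(f_{lv})$. Inequality~\eqref{eq:basic} is equivalent to
\[
F\le\sum_l(\tilde p_l-p_l)^\top f_l+m\epsfit .
\]
Define
\[
\zeta_{lv}=\nu_{lv}-p_l^\top\nu_l,\qquad k_l=\log\sum_vp_{lv}e^{\zeta_{lv}},\qquad r_{lv}=e^{\zeta_{lv}-k_l}-1-\zeta_{lv}.
\]
Then $\tilde p_{lv}-p_{lv}=p_{lv}(\zeta_{lv}+r_{lv})$, and
\begin{equation}\label{eq:rem}
0\le k_l\le\sum_vp_{lv}\psi(\zeta_{lv}),\qquad -k_l\le r_{lv}\le\psi(\zeta_{lv}).
\end{equation}
The first pair holds because $e^{k_l}=1+\sum_vp_{lv}\psi(\zeta_{lv})$. In the second, the lower bound follows from $r_{lv}=\psi(\zeta_{lv}-k_l)-k_l$, and the upper bound from $k_l\ge0$.

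Let $H_l=H(p_l)$ and $u=\thetahat-\bar\theta$. We have $p_{lv}\zeta_{lv}=(H_l\nu_l)_v$. Also $f_l-\Phi_lu$ is a constant vector, which $H_l$ annihilates. Therefore
\begin{equation}\label{eq:split}
F\le\xi^\top u+\sum_{l,v}p_{lv}r_{lv}f_{lv}+m\epsfit,\qquad \xi=\sum_l\Phi_l^\top H_l\nu_l .
\end{equation}

\emph{Step 2: the linear term.} Let $G=\sum_l\Phi_l^\top H_l\Phi_l$. By~\eqref{eq:scalar},
\[
u^\top Gu=\sum_lf_l^\top H_lf_l\le\sum_{l,v}p_{lv}f_{lv}^2\le(2+M)F .
\]
The vector $\xi$ is orthogonal to the kernel of $G$, so
\[
\xi^\top u\le\sqrt{\xi^\top G^+\xi}\,\sqrt{(2+M)F}\le F/4+(2+M)\,\xi^\top G^+\xi .
\]
For fixed $a\in\R^V$, Minkowski's inequality and then Cauchy--Schwarz under $p_l$ give
\[
\E_U(\nu_l^\top H_la)^2\le\sigma^2\|H_la\|_1^2\le\sigma^2a^\top H_la .
\]
The $\nu_l$ are centered, and independent by (A5). Hence $\E_U\xi\xi^\top\preceq\sigma^2G$, and $\E_U\xi^\top G^+\xi\le\sigma^2d$.

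\emph{Step 3: the remainder.} If $r_{lv}\ge-1/4$, the Fenchel--Young inequality and~\eqref{eq:scalar} give
\[
r_{lv}f_{lv}\le\tfrac14\psi(f_{lv})+\tfrac14\psi^*(4r_{lv})\le\tfrac14\psi(f_{lv})+4r_{lv}^2 .
\]
If $r_{lv}<-1/4$, then $k_l\ge|r_{lv}|>1/4$, and $r_{lv}f_{lv}\le Mk_l\le16Mk_l^3$. This second case cannot occur when $\Delta\le1$, since Hoeffding's lemma gives $k_l\le\Delta^2/8$. Using~\eqref{eq:rem} and Jensen's inequality, we obtain
\[
\sum_{l,v}p_{lv}r_{lv}f_{lv}\le\frac F4+\sum_{l,v}p_{lv}\Bigl[8\psi(\zeta_{lv})^2+16M\ind\{\Delta>1\}\psi(\zeta_{lv})^3\Bigr].
\]
By convexity of the exponential,
\[
\E_Ue^{t\zeta_{lv}}\le\tfrac12\E_Ue^{2t\nu_{lv}}+\tfrac12\sum_wp_{lw}\E_Ue^{-2t\nu_{lw}}\le e^{2t^2\sigma^2}.
\]
As $\sigma\le1$, the power series of $\psi$ gives $\psi(\zeta)\le\sigma^2e^{|\zeta|/\sigma}$. Thus $\E_U\psi(\zeta_{lv})^j\le2e^{2j^2}\sigma^{2j}$ for $j=2,3$.

\emph{Step 4: absorb.} Insert Steps 2 and 3 into~\eqref{eq:split}, move $F/2$ to the left, and take expectations. For a universal constant $c'$,
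\[
\E_UF/m\le2(2+M)\sigma^2d/m+c'\bigl(\sigma^4+M\sigma^6\ind\{\Delta>1\}\bigr)+2\epsfit .
\]
Substituting $\sigma^2=2C_K$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:combine}

\begin{proof}
Apply Lemma~\ref{lem:triangle} to $\Pstar,\Pbar,\Phat$ at each context. Minkowski's inequality over $(X,U)$ and the bound $\Pstar_X\le\rho Q$ give
\begin{equation}\label{eq:outer}
\sqrt{\E_UR(\Phat)}\le\sqrt{R(\Pbar)}+\sqrt{\gamma\rho\,\E_UQg_{\thetahat}} .
\end{equation}
The event of Lemma~\ref{lem:probe} does not depend on the dither. On it, Lemma~\ref{lem:denoise} gives $\E_UQg_{\thetahat}\le\Gamma_m(\delta)+8\mathcal E$, which proves~\eqref{eq:new}.

Integrating the tail in Lemma~\ref{lem:probe} gives
\[
\E\sup_\theta(Qg_\theta-8Q_mg_\theta)\le2M(5d+1)/m\le12Md/m .
\]
Including the probes in Minkowski's inequality then proves the version in expectation.
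\end{proof}

Under the hypotheses of~\eqref{eq:old}, Lemma~C.6 of \citet{dh1} states that $\sup_\theta(Qg_\theta-Q_mg_\theta)\le G_m(\delta)$ with probability at least $1-\delta$. Using it in~\eqref{eq:outer} instead of Lemma~\ref{lem:probe} gives the variant with $G_m(\delta)+\mathcal E$.

\section{Proofs for Section~\ref{sec:exact}}\label{app:exact}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Implied constants may depend on the quantities held fixed. Put $\sigma^2=2C_K\to0$ and $\tau^2=\sigma^2/m+\sigma^4$. Note that $J\succeq I/\rho\succ0$.

Let $J_m(\theta)$, $S_m(\theta)$, and $\beta_m(\theta)$ be the analogues of $J$, $S$, and $\beta$ with $Q_m$ in place of $Q$ and $\theta$ in place of $\theta^\star$. They are bounded and Lipschitz in $\theta$, uniformly over the probes. By (B2) and the law of large numbers, their values at $\bar\theta$ converge in $L^2$ to $J$, $S$, and $\beta$.

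\emph{Step 1: the gradient.} The Hessian of $\Lm$ is $J_m(\theta)$. In the notation of Lemma~\ref{lem:denoise}, its gradient at $\bar\theta$ is $-\chi$, where
\[
\chi=\frac1m\sum_l\Phi_l^\top(\tilde p_l-p_l).
\]
For $p=\softmax(a)$, the Jacobian is $H(p)$, and
\[
\sum_w\frac{\partial^2p_v}{\partial a_w^2}
=p_v\sum_w\bigl[(\ind\{v=w\}-p_w)^2-p_w(1-p_w)\bigr]=-2\,(H(p)p)_v .
\]
The $\nu_{lv}$ are independent and centered, with variance $\sigma^2$. They are surely $O(\sigma)$, because $K$ is fixed. Taylor's theorem therefore gives
\[
\tilde p_l-p_l=H_l\nu_l+O(\sigma^2),\qquad \E_U\tilde p_l-p_l=-\sigma^2H_lp_l+O(\sigma^3).
\]
Hence, uniformly in the probes and node parameters,
\begin{equation}\label{eq:moments}
\|\chi\|=O(\sigma),\quad
\E_U\chi=-\sigma^2\beta_m(\bar\theta)+O(\sigma^3),\quad
\operatorname{Cov}_U\chi=\frac{\sigma^2}m\bigl(S_m(\bar\theta)+O(\sigma)\bigr).
\end{equation}
In particular, $\E_U\|\chi\|^2=O(\tau^2)$.

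\emph{Step 2: the minimizer.} Fix a small $t>0$, and let
\[
\mathcal A=\{\|\bar\theta-\theta^\star\|\le t,\ J_m(\theta^\star)\succeq J/2\}.
\]
By (B2) and Hoeffding's inequality for each matrix entry, $\Prob(\mathcal A^c)=o(1/n)+O(e^{-c_0m})$, and the second term does not depend on $t$.

For $t$ small enough, on $\mathcal A$ the ball of radius $t$ about $\bar\theta$ lies in $\Theta$, and $J_m\succeq J/4$ throughout it. Since $\Lm$ is convex and $\|\chi\|=O(\sigma)$, for small $\sigma$ its minimizer is unique and interior to that ball. The first-order condition gives $\|\thetahat-\bar\theta\|=O(\|\chi\|)$, and then
\[
\thetahat-\bar\theta=J_m(\bar\theta)^{-1}\chi+O(\|\chi\|^2).
\]
Put $w=\bar\theta-\theta^\star+J^{-1}\chi$. Taking $\E_U$ first, we obtain
\begin{equation}\label{eq:lin}
\E\bigl[\ind_{\mathcal A}\|\thetahat-\theta^\star-w\|^2\bigr]
=O(\tau^2)\bigl(\E\|J_m(\bar\theta)-J\|^2+\sigma^2\bigr)=o(\tau^2).
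\end{equation}

\emph{Step 3: the risk.} By (B2), $\E\|\bar\theta-\theta^\star\|_I^2=d/(Kn)+o(1/n)$. By~\eqref{eq:moments},
\[
\E\|J^{-1}\chi\|_I^2=a_1\frac{\sigma^2}m+\sigma^4\|J^{-1}\beta\|_I^2+o(\tau^2).
\]
The vector $\E_U\chi+\sigma^2\beta$ has $L^2$ norm $o(\sigma^2)$, and $\E(\bar\theta-\theta^\star)=o(n^{-1/2})$. The cross term in $\E\|w\|_I^2$ is therefore $o(\sigma^2n^{-1/2})=o(1/n+\tau^2)$. Consequently,
\[
\tfrac12\E\|w\|_I^2=\frac d{2Kn}+a_1\frac{C_K}m+a_2C_K^2+o(1/n+\tau^2).
\]
On $\mathcal A$, Taylor's theorem gives $R(\Phat)=\frac12(1+O(t))\|\thetahat-\theta^\star\|_I^2$. Both $R(\Phat)$ and $w$ are bounded, so $\mathcal A^c$ contributes $O(\Prob(\mathcal A^c))$ to either expectation. Combining these facts with~\eqref{eq:lin} proves the theorem, because $t$ can be taken arbitrarily small.
\end{proof}

\subsection{Size of the coefficients}\label{app:examples}

Let $V=2$, with logits $(\phi(x)^\top\theta,0)$, and let $\Theta=[-2,2]^d$. Then
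\[
\Phi^\top H\Phi=p_1p_2\phi\phi^\top,\qquad H^2=2p_1p_2H,\qquad \Phi^\top Hp=p_1p_2\tanh(\phi^\top\theta^\star/2)\,\phi .
\]

\paragraph{The noise term.} Take $\theta^\star=0$. Under $\Pstar_X$, let $\phi$ be uniform on the standard basis. Let $Q$ equal $\Pstar_X/\rho$ on those contexts and put its remaining mass on $\phi=0$. Then $J=I/\rho$ and $S=J/2$, so $a_1=\rho d/2$.

\paragraph{The bias term.} Take $d=2$, $\rho\ge2$, and $\theta^\star=(1,0)$. Use three contexts with features $(0,1)$, $(1,0)$, and $(2,\rho^{-1/2})$, and set
\[
\Pstar_X=\bigl(\tfrac12,\tfrac12,0\bigr),\qquad Q=\bigl(\tfrac1{2\rho},\tfrac12-\tfrac1{2\rho},\tfrac12\bigr).
\]
The vector $u=J^{-1}\beta$ solves a weighted least-squares problem. With $u_2=\sqrt\rho\,y$, it minimizes
\[
\tfrac18y^2+w_1(u_1-\tanh\tfrac12)^2+w_2(2u_1+y-\tanh1)^2,
\]
where $w_1$ and $w_2$ are bounded below by a positive universal constant. Eliminating $u_1$ leaves $\frac18y^2+w_3(y-y_0)^2$, with $w_3=(4/w_1+1/w_2)^{-1}$ and $y_0=\tanh1-2\tanh\frac12\ne0$. So $|y|$ is bounded away from zero uniformly in $\rho$, and $a_2\ge u_2^2/4=\rho y^2/4$.

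\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

\subsection{Lemmas for the design codec}

\begin{lemma}[Coverage of a fresh context]\label{lem:cover}
A context drawn from $Q$ independently of the probes is uncovered with probability at most $2d/(m+1)$.
\end{lemma}

\begin{proof}
The optimal matrix $A$ is unique, by strict concavity of $\log\det$, so it is a symmetric function of the probes. By exchangeability, it suffices to show that among any $m+1$ contexts, at most $2d$ are left uncovered by the design of the other $m$.

Let the vectors $\phi_v(x_l)$, $l\le m+1$, span a space of dimension $r\le d$. The claim is trivial if $r=0$. Optimal weights and coverage are invariant under linear changes of coordinates. We may thus identify the span with $\R^r$ and assume that the optimal matrix for all $m+1$ contexts is the identity $\mathrm{Id}$. Write $\mathrm{Id}=\sum_lA_l$, where $A_l\succeq0$ collects the terms of context $l$. The traces sum to $r$, so at most $2d$ indices have $\tr A_l>1/2$.

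For any other index $l$, we have $\det(\mathrm{Id}-A_l)\ge1-\tr A_l\ge1/2$. The remaining contexts therefore span $\R^r$. Their weights sum to at most one, so their own optimal matrix $A'$ has $\det A'\ge1/2$. For $\phi=\phi_v(x_l)$, the matrix $(rA'+\phi\phi^\top)/(r+1)$ is feasible for the full problem, and so has determinant at most one. Hence
\[
1\ge\Bigl(1+\frac1r\Bigr)^{-r}\det A'\,\Bigl(1+\frac{\phi^\top A'^{-1}\phi}r\Bigr)
\ge\frac1{2e}\Bigl(1+\frac{\phi^\top A'^{-1}\phi}r\Bigr).
\]
Thus $\phi^\top A'^{-1}\phi\le(2e-1)r\le5d$ for every $v$, and $x_l$ is covered.
\end{proof}

\begin{lemma}[A code for the ball]\label{lem:ball}
For every $r>0$ and integer $B\ge1$, there is a $B$-bit code with shared randomness and the following property. For each $z\in\R^d$ with $\|z\|\le r$ and each unit vector $y$, the decoded vector $\hat z$ makes $y^\top(\hat z-z)$ $s^2$-sub-Gaussian, where
\[
s^2=\frac{33r^2}{d\,(4^{B/d}-1)} .
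\]
\end{lemma}

\begin{proof}
\emph{High budget, $B\ge3d$.} Let $h=9r2^{-B/d}/\sqrt d$, and let $U$ be uniform on $[-h/2,h/2)^d$. Take $\hat z$ to be the point of $h\mathbb Z^d-U$ nearest to $z$. The error is uniform on a centered cube of side $h$. It is therefore $(h^2/12)$-sub-Gaussian in every unit direction, and $h^2/12\le s^2$.

Given $U$, the cubes of side $h$ around the possible outputs have disjoint interiors and lie in the ball of radius $r+h\sqrt d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. The number of possible outputs is thus at most
\[
\bigl[\sqrt{2\pi e}\,(2^{B/d}/9+1)\bigr]^d\le2^B,
\]
where we used $2^{B/d}\ge8$. So $B$ bits identify $\hat z$.

\emph{Low budget, $B<3d$.} Extend $z$ to $z'=(z,\sqrt{r^2-\|z\|^2})$, which has norm $r$. For shared independent standard Gaussian vectors $Z_1,\dots,Z_B\in\R^{d+1}$, send the signs of $Z_k^\top z'$. Decode as the first $d$ coordinates of
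\[
\frac{r\sqrt{\pi/2}}B\sum_kZ_k\operatorname{sign}(Z_k^\top z').
\]
In an orthonormal basis starting with $z'/r$, each term of the sum has the law of $(|N_1|,N_2,\dots,N_{d+1})$, with $N$ standard Gaussian. Its mean is $\sqrt{2/\pi}\,z'/r$, so the code is unbiased. Each unit projection of this vector is a $1$-Lipschitz function of $N$, and is therefore $1$-sub-Gaussian after centering \citep[Theorem~5.5]{blm}. The error is thus $\pi r^2/(2B)$-sub-Gaussian. This is at most $s^2$, because $4^t-1\le21t$ on $[0,3]$ and $21\pi/2\le33$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}[Proof of part (i)]
We have $z_i=WA\thetahat_i=A^{1/2}\thetahat_i$. By (A1),
\[
\|z_i\|^2=\sum_{l,v}\pi_{lv}\bigl(\phi_v(x_l)^\top\thetahat_i\bigr)^2\le M^2/4,
\]
so Lemma~\ref{lem:ball} applies with $r=M/2$. The excess risk is
\[
R(\Phat)-R(\Pbar)=\E_{X\sim\Pstar_X}\sum_v\Pstar(v\mid X)\log\frac{\Pbar(v\mid X)}{\Phat(v\mid X)} .
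\]

Fix the probes. The matrix $WA^{1/2}$ is the projection onto $\mathcal S$. At a covered context, the student's logits are therefore, up to a common shift,
\[
\phi_v(x)^\top W\tilde z=\phi_v(x)^\top\bar\theta+\frac1K\sum_i\bigl(W\phi_v(x)\bigr)^\top(\hat z_i-z_i).
\]
The last term is $(5ds^2/K)$-sub-Gaussian. By Lemma~\ref{lem:noise}, each log-ratio has expectation at most
\[
\frac{5ds^2}{2K}\le\frac{21M^2}{K(4^{B/d}-1)} .
\]

At an uncovered context, each log-ratio equals $\log(V\Pbar(v\mid x))\le M/2$. By (A2) and Lemma~\ref{lem:cover}, the uncovered contexts have expected $\Pstar_X$-mass at most $2\rho d/(m+1)$. Adding the two contributions gives~\eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Always predicting the uniform law has excess risk at most $M/2$. Together with part (i), this proves the upper bound. For the lower bound, fix any protocol.

\emph{Step 1: reduction to squared error.} Use the contexts $0,1,\dots,d$ and $\Theta=[-1,1]^d$. At context $0$ all logits vanish. At context $j\ge1$, the first $\lfloor V/2\rfloor$ tokens have logit $\theta_j$ and the others have logit zero. Then (A1) holds, since $M\ge2$. Take $\Pstar=\Pbar$, so that $R(\Pbar)=0$.

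At context $j$, the first group of tokens has probability $h(\theta_j)$, where $h$ is the logistic function shifted by at most $\log2$. In particular, $h'\ge1/8$ on $[-1,1]$. Let $t_j\in[-1,1]$ be the point for which $h(t_j)$ is nearest to the probability that $\Phat$ gives this group. Pinsker's inequality yields
\begin{equation}\label{eq:pinsker}
R(\Phat)\ge\frac1{32}\sum_{j=1}^d\Pstar_X(j)\,(t_j-\bar\theta_j)^2 .
\end{equation}

\emph{Step 2: probes.} Let $q=\min\{1/(2m),1/(\rho d)\}$. Set $Q(j)=q$ and $\Pstar_X(j)=\rho q$ for $j\ge1$, and put the remaining masses on context $0$. Then (A2) holds. Give all nodes the same parameter, uniform on $\{-1,1\}^d$.

Context $j$ is absent from the probes with probability $(1-q)^m\ge1/2$. Given such probes, $t_j$ is independent of $\bar\theta_j$, so its mean squared error is at least one. By~\eqref{eq:pinsker}, the worst-case risk is at least
\[
\frac{\rho dq}{64}\ge\frac1{128}\min\Bigl\{1,\frac{\rho d}m\Bigr\}.
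\]

\emph{Step 3: two facts about transcripts.} From now on, let $Q=\Pstar_X$ be uniform on $\{1,\dots,d\}$. Let $\mathcal R$ be the supremum of $\E\|t-\bar\theta\|^2/d$ over the node parameters. By~\eqref{eq:pinsker}, the worst-case risk is at least $\mathcal R/32$.

To bound a Bayes risk, we may condition on the probes and all random seeds. The protocol is then deterministic, and $t$ is a function of its transcript $T$. Suppose the $\thetahat_i$ are independent, and write $\MI$ for mutual information.
\begin{itemize}
\item[(a)] The $\thetahat_i$ remain independent given $T$. Each bit constrains the input of only one node, so the inputs that produce a given transcript form a product set.
\item[(b)] $\MI(\thetahat_i;T)\le\MI(\thetahat_i;T\mid(\thetahat_k)_{k\ne i})\le B\log2$. The first inequality uses independence. The second holds because at most $2^B$ transcripts are possible once the other inputs are fixed.
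\end{itemize}

\emph{Step 4: an entropy bound for every budget.} Let the $\thetahat_i$ be independent and uniform on $\Theta$. By (b), the differential entropy of $\thetahat_i$ given $T$ is at least $(d-B)\log2$. Gaussian laws maximize entropy at a given second moment, so
\[
\E\bigl\|\thetahat_i-\E[\thetahat_i\mid T]\bigr\|^2\ge\frac d{2\pi e}\,4^{1-B/d}.
\]
By (a), the conditional variances add. Hence
\begin{equation}\label{eq:high}
\mathcal R\ge\frac{4^{-B/d}}{5K}.
\end{equation}
For $B\ge d$, this is at least $3/[20K(4^{B/d}-1)]$.

\emph{Step 5: low budgets.} Let $B<d$. We follow the method of \citet{bho}. For $\mu\in[-\frac12,\frac12]^d$, let all coordinates $\thetahat_{ij}\in\{-1,1\}$ be independent, with means $\mu_j$. Put $y_i=\E_\mu[\thetahat_i\mid T]-\mu$. The score of $T$ with respect to $\mu_j$ is $\sum_iy_{ij}/(1-\mu_j^2)$.

For $i\ne k$, fact (a) gives
\[
\E_\mu y_i^\top y_k=\E_\mu(\thetahat_i-\mu)^\top(\thetahat_k-\mu)=0 .
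\]
Pinsker's inequality, the independence of the coordinates, and (b) give
\[
\E_\mu\|y_i\|^2\le2\sum_j\MI(\thetahat_{ij};T)\le2\,\MI(\thetahat_i;T)\le2B\log2 .
\]
The Fisher information $\mathcal I(\mu)$ of $T$ therefore has trace at most $\frac{16}9\cdot2KB\log2\le3KB$.

Now draw the $\mu_j$ independently from the density $2\cos^2(\pi\mu_j)$ on $[-\frac12,\frac12]$, whose Fisher information is $4\pi^2$. For this prior, the van Trees inequality \citep{gl} states that
\[
\E(t_j-\mu_j)^2\ge\bigl(\E\,\mathcal I_{jj}(\mu)+4\pi^2\bigr)^{-1}.
\]
Average over $j$ using convexity, and note that $\E\|\bar\theta-\mu\|^2\le d/K$. This gives
\[
\frac1{3KB/d+4\pi^2}\le\frac{\E\|t-\mu\|^2}d\le2\mathcal R+\frac2K\le42\,\mathcal R ,
\]
where the last step uses $\mathcal R\ge1/(20K)$ from~\eqref{eq:high}. Since $4^{B/d}-1\ge B/d$, it follows that $\mathcal R$ is at least a universal constant times $\min\{1,1/[K(4^{B/d}-1)]\}$.

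\emph{Step 6: combine.} Step 2 bounds the worst-case risk below by a constant times the probe term capped at one. Steps 4 and 5 do the same for the bit term. The larger of the two capped terms is at least $\Psi/2$, so $\mathfrak M\ge c_1\Psi$.
\end{proof}

\end{document}
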